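\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Exc}{\mathcal{E}}

\title{Overfitting the voting threshold of a random-projection ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random-projection ensemble classifier of Cannings and Samworth keeps the best of $B_2$ projections in each of $B_1$ groups, and compares the resulting vote with a threshold tuned on the $n$ training points. Its guarantees treat the threshold as fixed. We show that they do not survive the tuning. For linear discriminant analysis, we compute the limiting risk in a family of models with noisy labels, where the projected dimension is fixed, the ambient dimension is a sufficiently high power of $n$, and $B_2$ grows faster than every power of $\log n$ but at most polynomially. Once $B_1\log B_2/n\to\infty$, the test error can be arbitrarily close to one, although the Bayes risk is arbitrarily small and each member of the ensemble, and each fixed threshold, has expected excess risk $O(\log B_2/n)$. When $B_1<n$ and $B_2$ are powers of $n$, the worst-case cost of the tuning has exact order $(B_1\log n/n)^{1/2}$. The failure also occurs in every fixed dimension $p\geq 6$. With one-dimensional projections, a fixed odd number of nearest neighbours, leave-one-out votes, fixed $B_2\geq 2$ and any $B_1\geq n$, the method is inconsistent for a fixed distribution on which the majority vote is consistent. For linear base classifiers, a smoothed tuning rule has a guarantee that does not depend on $B_1$.
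\end{abstract}

\section{Introduction}

A randomised ensemble classifier repeats a random construction many times and lets the results vote. When the repetitions are conditionally independent given the data, their number is usually regarded as a computational parameter: the vote converges as members are added, so one takes as many as one can afford \citep{Breiman2001}.

\citet{CS2017} proposed an ensemble of this kind for high-dimensional problems. Each of its $B_1$ members is a base classifier applied to the best of $B_2$ random projections of the data, as judged by an estimate of test error. A point is assigned to class~1 when the proportion of votes for that class reaches a threshold $\alpha$. The authors observed that $\alpha=1/2$ can be a poor choice, and proposed a value $\hat\alpha$ obtained by minimising the error of the vote on the training sample. This is the version of the method in their experiments. It is reviewed by \citet{Cannings2021}, and the random subspace ensemble of \citet{TF2021} also tunes its threshold.

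The existing theory concerns a different classifier. Theorem~2 of \citet{CS2017}, from which their dimension-free bounds are derived, says that for \emph{fixed} $\alpha$ the expected excess risk of the ensemble is at most $1/\min(\alpha,1-\alpha)$ times that of one member, whatever the value of $B_1$. Other work has determined the Monte Carlo error of a majority vote \citep{Lopes2020}, established near-minimax rates for votes over compressed empirical risk minimisers \citep{RK2021}, and found the high-dimensional limit of averaged linear discriminants \citep{Niyazi2020}. We know of no analysis of $\hat\alpha$. Since only one scalar is being fitted, one might expect it to cost about $n^{-1/2}$, where $n$ is the sample size.

The difficulty is that each member leans slightly towards the labels that were used to select it. Averaging removes the variation between members but preserves this lean. The proportion of votes at a training point may therefore reveal its label, through a difference that is far too small to affect a fixed threshold. A tuned threshold finds this difference, and can settle at a level that is disastrous for new points.

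The first half of this mechanism is familiar. It is related to the screening paradox of \citet{Freedman1983}, and to the overfitting of validation data in ensemble selection \citep{Caruana2004}. The closest results are the attacks on a reused holdout set of \citet{BH2015} and \citet{Dwork2015}, in which $B$ useless classifiers are screened and combined to give an apparent advantage of order $(B/n)^{1/2}$. Those results concern the bias of an error estimate. Ours concern the test error of a specified learning algorithm, and hold even when all of its members are nearly optimal.

We obtain three main results. The first is an elementary upper bound for linear base classifiers, which deteriorates with $B_1$. The second gives the exact limiting risk for linear discriminant analysis in a family of high-dimensional models with growing $B_2$. It shows that the deterioration is real: the upper bound is attained, the risk need not be monotone in $B_1$, and for large $B_1$ almost every test point can be misclassified. The third shows that high dimension is not essential. For nearest neighbour classifiers on one-dimensional projections, with $B_1\geq n$, six Gaussian features and $B_2=2$ are enough to cause inconsistency.

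Section~\ref{sec:setting} defines the method and gives the upper bound. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:prac} describes safer ways to choose the threshold. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

We write $c$ and $C$ for positive constants that do not depend on $n$ and may change from line to line. The first standard basis vector is $e_1$, the standard normal distribution function is $\Phi$, and $\bar\Phi:=1-\Phi$.

\section{The ensemble and its voting threshold}
\label{sec:setting}

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed in $\R^p\times\{0,1\}$. For a classifier $h$, let $R(h)$ be its test error, conditional on any randomness in $h$, and let $\Exc(h)$ be $R(h)$ minus the Bayes risk.

Draw $B_1$ groups of $B_2$ independent Haar distributed projections from $\R^p$ to $\R^d$, independently of the data, and train the base classifier on each projected sample. We call the resulting classifiers \emph{candidates}. Each candidate casts a vote on each training point. For linear discriminant analysis (LDA) this is its fitted class, and for the $k$-nearest neighbour classifier it is its leave-one-out prediction. In group $b$, keep the candidate $h_b$ with the fewest incorrect training votes, breaking ties by the smallest index, and let $V_{b,i}\in\{0,1\}$ be its vote on $X_i$. Define
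\[
\nu(x):=\frac1{B_1}\sum_{b=1}^{B_1}h_b(x),\qquad
\nu_i:=\frac1{B_1}\sum_{b=1}^{B_1}V_{b,i},\qquad
C_\alpha(x):=\ind\{\nu(x)\geq\alpha\}.
\]
When $B_1=\infty$, the averages are replaced by conditional expectations given the training data. The tuning criterion is
\[
\hat R(\alpha):=\frac1n\sum_{i=1}^n\bigl|Y_i-\ind\{\nu_i\geq\alpha\}\bigr|.
\]
Let $\mathcal M$ be the set of its minimisers over $(0,1]$. Throughout, $\hat\alpha$ denotes any point of the convex hull of $\mathcal M$, chosen as a measurable function of the training votes and labels. This covers every way of selecting a minimiser, as well as the midpoint rule in Section~5.2 of \citet{CS2017}. Those authors also allow $\alpha=0$, which gives a constant classifier; the proofs in this paper's lower bounds apply equally with that convention.

Let $\delta_n:=\E\Exc(h_1)$. Theorem~2 of \citet{CS2017} gives
\begin{equation}
\label{eq:fixed}
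\E\Exc(C_\alpha)\leq\frac{\delta_n}{\min(\alpha,1-\alpha)}
\end{equation}
for every fixed $\alpha\in(0,1)$ and every $B_1\leq\infty$. The following result is what remains of~\eqref{eq:fixed} after tuning. Call the base classifier \emph{linear} if it always returns a rule of the form $\ind\{u^Tz\geq t\}$ and its training votes are its fitted classes. Put
\[
D:=(d+1)\log(n+1)+\log B_2.
\]

\begin{theorem}
\label{thm:upper}
Let $B_1<\infty$. For every base classifier and every distribution,
\begin{equation}
\label{eq:up1}
\E\Exc(C_{\hat\alpha})\leq B_1\delta_n.
\end{equation}
If the base classifier is linear and $\hat\alpha\in\mathcal M$, then also
\begin{equation}
\label{eq:up2}
\E\Exc(C_{\hat\alpha})\leq\E\min_{\alpha\in(0,1]}\Exc(C_\alpha)+8\sqrt{\frac{B_1D}{n}}
\leq\delta_n+8\sqrt{\frac{B_1D}{n}}.
\end{equation}
\end{theorem}

Both bounds look wasteful. The first charges the ensemble for every mistake of every member. The second charges for a single threshold as though all $B_1$ members had been fitted jointly. We show next that neither can be improved in general, beyond the numerical constant in~\eqref{eq:up2}.

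\section{Lower bounds for two base classifiers}
\label{sec:lower}

\subsection{Linear discriminant analysis}

Fix $d\geq1$ and $\omega\in(0,1)$, and fix positive numbers $w_1,w_2,\rho_1,\rho_2$ with $w_1+w_2=w_1\rho_1+w_2\rho_2=1$. The noise level $\eta\in(0,1/2)$, as well as $p$, $B_1$ and $B_2$, may depend on $n$. Write
\[
\epsilon:=1-2\eta,\qquad \ell:=\log\frac{1-\eta}{\eta},\qquad
q:=\frac{\log B_2}{(1-\omega)n\epsilon\ell},\qquad
\sigma_j^{-2}:=1-\frac{\log\rho_j}{\log(1/q)}.
\]

\begin{description}
\item \textit{Assumption 1.} With probability $\omega$, we have $(X,Y)=(\sqrt{p\log n}\,e_1,1)$. For $j=1,2$, with probability $(1-\omega)w_j$, we draw $X\sim N_p(0,\sigma_j^2I)$ and, independently, $Y\sim\mathrm{Bernoulli}(\eta)$.
\item \textit{Assumption 2.} As $n\to\infty$, the noise level $\eta$ has a limit in $(0,1/2]$, and $\epsilon\geq n^{-\gamma}$ for some fixed $\gamma<1/2$. Moreover, $\log B_2/\log\log n\to\infty$, $\log B_2=O(\log n)$ and $p\geq n^6B_2^2$.
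\end{description}

We refer to the first component as the \emph{atom} and to the two Gaussian components as the \emph{bulk}. Under Assumption~2, $q\to0$ and $\sigma_j\to1$. The Bayes classifier assigns the atom to class~1 and the bulk to class~0, and has risk $(1-\omega)\eta$. The label is conditionally independent of $X$ given its first coordinate, so the sufficient dimension reduction condition of \citet{CS2017} holds. The distribution does not depend on $B_1$.

\begin{theorem}
\label{thm:lda}
Suppose that Assumptions~1 and~2 hold, and that the base classifier is LDA.
\begin{enumerate}
\item[(a)] We have $\delta_n\sim\log B_2/(n\ell)$.
\item[(b)] Let $\rho_1=\rho_2=1$ and $\chi:=\lim(\sinh\ell)/\ell$. If $B_1q\to\theta\in(0,\infty)$ and $1/2+\chi\theta$ is not an integer, then
\[
\frac{\E\Exc(C_{\hat\alpha})}{(1-\omega)\epsilon}\to
\Prob\bigl\{\mathrm{Poisson}(\theta)>1/2+\chi\theta\bigr\}.
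\]
\item[(c)] Let $\eta$ be fixed, and let $e^\ell<\rho_2/\rho_1<e^{2\ell}$. If $B_1\log B_2/n\to\infty$, where $B_1=\infty$ is allowed, then $\min_\alpha\hat R(\alpha)\to0$ in probability, and
\[
\E R(C_{\hat\alpha})\to(1-\omega)\{w_1\eta+w_2(1-\eta)\}.
\]
\end{enumerate}
\end{theorem}

Part~(a) and~\eqref{eq:fixed} show that every fixed threshold in $(0,1)$ is consistent. The limit in part~(b) is the proportion of the bulk that the tuned ensemble sends to class~1. It is a sawtooth function of $\theta$. For fixed $\eta$ we have $\chi>1$, so it vanishes both as $\theta\to0$ and as $\theta\to\infty$, while for $\eta=1/4$ and $\theta=0.4$ it is about $0.33$. Thus the risk has a peak when $B_1\log B_2$ is comparable to $n$, reminiscent of double descent \citep{Belkin2019}. Part~(c) shows that a relative difference of order $1/\log n$ between the two bulk variances prevents the second descent.

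The explanation is as follows. A selected member assigns a new point from component $j$ to class~1 with probability about $q\rho_j$. For a training point, selection multiplies this probability by $e^\ell$ if its label is~1, and by $e^{-\ell}$ if its label is~0. In the setting of part~(c), the training labels are therefore asymptotically separated by the thresholds between $q\rho_2e^{-\ell}$ and $q\rho_1e^\ell$. All of these lie below $q\rho_2$, which is the vote received by a new point from the second component.

\begin{corollary}
\label{cor:lda}
Let the base classifier be LDA, with $d$ fixed, and let $B_2=\lfloor n^{b_2}\rfloor$ for some $b_2>0$. For each $\tau\in(0,1)$, the following statements hold.
\begin{enumerate}
\item[(a)] There is a sequence of distributions, with $p$ polynomial in $n$, Bayes risk below $\tau$ and $\delta_n=O(\log n/n)$, such that $\lim\E R(C_{\hat\alpha})>1-\tau$ whenever $B_1\log n/n\to\infty$.
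\item[(b)] If $B_1=\lfloor n^{b_1}\rfloor$ with $b_1\in(0,1)$, then there is a sequence of distributions, with $p$ polynomial in $n$, such that for all large $n$,
\[
\E\Exc(C_{\hat\alpha})-\delta_n\geq(1-\tau)B_1\delta_n\geq c\sqrt{B_1D/n}.
\]
\end{enumerate}
\end{corollary}

In the range covered by part~(b), the leading constant in~\eqref{eq:up1} is therefore optimal. Moreover, for $\hat\alpha\in\mathcal M$, the worst-case expected regret relative to the best threshold has exact order $(B_1\log n/n)^{1/2}$.

\subsection{The $k$-nearest neighbour classifier}

The preceding example has many features, a growing group size and votes computed in-sample. None of these is needed for inconsistency.

\begin{theorem}
\label{thm:knn}
Fix $p\geq6$, $B_2\geq2$ and an odd $k\geq1$. Let $d=1$, and use the $k$-nearest neighbour base classifier with leave-one-out votes. There exists $\epsilon_0>0$, depending only on $p$, $B_2$ and $k$, with the following property. Let $X\sim N_p(0,I)$ be independent of $Y$, where $\pi:=\Prob(Y=1)$ is fixed in $(1/2-\epsilon_0,1/2)$. Then, for every sequence $B_1$ with $n\leq B_1\leq\infty$,
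\[
\E\Exc(C_{1/2})=O(1/n),\qquad\text{but}\qquad\liminf_{n\to\infty}\E\Exc(C_{\hat\alpha})>0.
\]
\end{theorem}

Here the vote of a given candidate on $X_i$ does not use $Y_i$, so that label affects $\nu_i$ only through the choice of candidate. On average, this choice moves $\nu_i$ towards $Y_i$ by an amount of order $n^{-1/2}$. The main step of the proof is to show that the total variation of the vote from point to point is also of order $n^{-1/2}$ in mean square. The reason is that two projections of a point rarely give it any neighbours in common, even in fixed dimension.

\section{Practical considerations}
\label{sec:prac}

The simplest safeguard is to restrict the threshold to an interval $[\tau,1-\tau]$. Wherever the ensemble then differs from the Bayes classifier, so does a proportion at least $\tau$ of its members. Its expected excess risk is therefore at most $\delta_n/\tau$, however the threshold is chosen.

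A second option retains an oracle inequality and needs no further data. Divide $(0,1]$ into $J$ intervals of equal length, choose one over which the average of $\hat R$ is smallest, and draw $\tilde\alpha$ uniformly from it. The margin analysis of voting methods \citep{Schapire1998,KP2002} then applies.

\begin{proposition}
\label{prop:repair}
For a linear base classifier, every distribution and all $B_1,B_2,J\in\mathbb N$,
\[
\E\Exc(C_{\tilde\alpha})\leq\E\min_I J\int_I\Exc(C_\alpha)\,d\alpha+7J\sqrt{\frac Dn}
\leq\delta_n+7J\sqrt{\frac Dn},
\]
where the minimum is over the $J$ intervals.
\end{proposition}

For fixed $J$, this rule is consistent in all of the settings of Theorem~\ref{thm:lda}.

\section{Discussion and extensions}
\label{sec:disc}

Once the threshold is tuned on the training votes, $B_1$ becomes a measure of model complexity, and it is no longer safe to make it as large as possible. In Theorem~\ref{thm:lda}, with a fixed noise level, the damage begins when $B_1\log B_2$ is of order $n$. The defaults $B_1=500$ and $B_2=50$ of \citet{CS2017} give $B_1\log B_2\approx2000$, while their sample sizes are at most $1000$. Their supplementary results include an error of about $59\%$ for an LDA ensemble (Model~3, $d=5$, $n=50$, $\Prob(Y=1)=0.66$), where the threshold $\alpha=0$ would give $34\%$. Our theorems are asymptotic, and we do not claim that they account for that particular figure.

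Several questions remain. The lower bound on $p$ in Assumption~2 comes from a crude approximation in total variation, and we have not determined how far it can be reduced. We have not found the worst-case regret of LDA for bounded $B_2$. Finally, Theorem~\ref{thm:knn} is qualitative: its proof gives only a very small lower bound on the excess risk, and does not cover $d>1$ or growing $k$.

\section{Appendix}

The standard inequalities used below may be found in \citet{BLM2013}. We write $y_i:=2Y_i-1$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The excess risk of a classifier is the integral of $|2\Prob(Y=1\mid X=x)-1|$, with respect to the distribution of $X$, over the set where it differs from the Bayes classifier. For $\alpha\in(0,1]$, the value $C_\alpha(x)$ agrees with at least one $h_b(x)$. Hence $\Exc(C_\alpha)\leq\sum_b\Exc(h_b)$, which proves~\eqref{eq:up1}.

Condition on all $B_1B_2$ projections. Let $\mathcal H_b$ be the class of linear rules composed with one of the projections in group $b$. By Sauer's lemma, it induces at most $e^D$ labellings of $n$ points. Thus $C_\alpha$ belongs to a class that does not depend on the data and induces at most $B_1e^{B_1D}\leq e^{2B_1D}$ labellings. By symmetrisation and the maximal inequality for a finite class, each one-sided uniform deviation between training and test error has expectation at most $4(B_1D/n)^{1/2}$. This gives the first inequality in~\eqref{eq:up2}. For the second, $\int_0^1C_\alpha(x)\,d\alpha=\nu(x)$, so
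\begin{equation}
\label{eq:average}
\int_0^1\Exc(C_\alpha)\,d\alpha=\frac1{B_1}\sum_{b=1}^{B_1}\Exc(h_b).
\end{equation}
The minimum over $\alpha$ is at most this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lda}]
Put $L:=\log B_2$, $\eta_1:=\eta$, $\eta_0:=1-\eta$ and $m_*:=(1-\omega)nq=L/(\epsilon\ell)$. By Assumption~2,
\[
\ell\asymp\epsilon,\qquad m_*\geq cL,\qquad c/n\leq q\leq n^{-c},\qquad n^{-1/2}\log^Kn=o(\epsilon)\quad\text{for every }K.
\]
Call a quantity \emph{negligible} if it is $O(n^{-K})$ for every $K$, and an event negligible if its probability is.

\emph{An idealised experiment.} Since LDA is affine invariant, we may use projection matrices with independent $N(0,1/p)$ entries. Write each bulk point as $\sigma_jW_i$, where $W_i\sim N_p(0,I)$, and stack the matrices from $B$ groups into a matrix $A$ with $M=dBB_2$ rows. Given $A$, the vectors $AW_i$ are independent $N(0,AA^T)$, and $\E\|AA^T-I\|_F^2=M(M+1)/p$. When $\|AA^T-I\|_F\leq1/2$, the Kullback--Leibler divergence of $N(0,AA^T)$ from $N(0,I)$ is at most $\|AA^T-I\|_F^2$.

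In the \emph{idealised experiment}, we replace the vectors $AW_i$, for the training points and one test point, by standard normal vectors independent of everything else. By Pinsker's inequality, this changes the joint law of the projected data and labels by at most
\begin{equation}
\label{eq:tv}
C\sqrt n\,M/\sqrt p\leq CBn^{-5/2}
\end{equation}
in total variation.

The \emph{type} of a training point is either `atom' or the pair $(j,y)$ giving its bulk component and label. Call the sequence of types \emph{typical} if all five counts are within $\sqrt n\log n$ of their means; it is typical outside a negligible event. Given the types, the candidates in the idealised experiment are independent and identically distributed.

For a candidate, let $N_{jy}$ be the number of training points of type $(j,y)$ that it assigns to class~1, and let $N_y:=N_{1y}+N_{2y}$. Let $Q_j$ be the probability that it assigns a new point from component $j$ to class~1. The following proposition is proved after the present proof.

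\begin{proposition}
\label{prop:group}
In the idealised experiment, conditionally on the types and uniformly over typical types, the selected candidate assigns the atom to class~1 outside a negligible event. Moreover, it satisfies
\[
\frac{N_1-N_0}{\epsilon m_*}\to1,\qquad
\frac{N_{jy}}{m_*}-w_j\rho_j\eta_{1-y}\to0,\qquad
\frac{Q_j}{q}\to\rho_j
\]
in mean square.
\end{proposition}

By exchangeability within types, it follows that a member votes for class~1 with conditional probability
\begin{equation}
\label{eq:rates}
q\rho_je^{\ell}\{1+o(1)\},\qquad q\rho_je^{-\ell}\{1+o(1)\},\qquad q\rho_j\{1+o(1)\}
\end{equation}
at a training point of type $(j,1)$, at one of type $(j,0)$, and at a test point from component $j$, respectively.

\emph{Part (a).} In the idealised experiment, $\delta_n\sim(1-\omega)\epsilon q=L/(n\ell)$. The error~\eqref{eq:tv} with $B=1$ is of smaller order.

\emph{Part (b).} Here $B_1=O(n)$, so~\eqref{eq:tv} with $B=B_1$ is $o(\epsilon)$. We may therefore work in the idealised experiment, conditionally on typical types. Outside a negligible event, all members assign the atom to class~1. Let $n_y$ be the number of bulk training points with label $y$, and for integers $t\geq0$ and $0\leq B\leq B_1$, let
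\[
H_B(t):=\sum_{i\text{ in the bulk}}y_i\ind\Bigl\{\sum_{b=1}^BV_{b,i}\geq t\Bigr\}.
\]
Minimising $\hat R(\alpha)$ amounts to maximising $H_{B_1}(t)$, where $t=\lceil B_1\alpha\rceil$.

Let $\mu_y:=\E N_y/n_y$. Proposition~\ref{prop:group} gives
\[
\frac{n_0\mu_0}{n_1\mu_1}=1-\frac{\epsilon}{1-\eta}\{1+o(1)\}=e^{-\ell+o(\ell)}.
\]
Also $n_0/n_1=e^{\ell+o(\ell)}$. Hence $\log(\mu_1/\mu_0)\sim2\ell$ and, by~\eqref{eq:rates}, $B_1(\mu_1-\mu_0)\sim2\theta\sinh\ell$. The number of votes at a point with label $y$ is $\mathrm{Bin}(B_1,\mu_y)$, and for fixed $t$,
\begin{equation}
\label{eq:ratio}
\log\frac{n_1\Prob\{\mathrm{Bin}(B_1,\mu_1)=t\}}{n_0\Prob\{\mathrm{Bin}(B_1,\mu_0)=t\}}
=\ell\{2t-1-2\chi\theta+o(1)\}.
\end{equation}
Thus $\E\{H_{B_1}(t)-H_{B_1}(t+1)\}/(n\epsilon)$ has a non-zero limit with the sign of $t-1/2-\chi\theta$.

For $t\geq1$, the function $\mu\mapsto\Prob\{\mathrm{Bin}(B,\mu)\geq t\}$ is at most $(B\mu)^t/t!$ and has derivative at most $B(B\mu)^{t-1}/(t-1)!$. Since $|n_1-n_0|\leq Cn\epsilon$, we obtain
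\begin{equation}
\label{eq:meanH}
|\E H_B(t)|\leq n\epsilon\,C^t/(t-1)!
\end{equation}
for all $B\leq B_1$. Consequently, $\E H_{B_1}(t)/(n\epsilon)$ converges, uniformly in $t\geq0$, to a function that vanishes at infinity and has a unique, positive maximum at $t_*:=\lceil1/2+\chi\theta\rceil$.

To control the fluctuations, let $S:=\max_{t\geq0,B\leq B_1}\E H_B(t)^2$. For $t\geq1$, let $a_y$ be the proportion of bulk points with label $y$ that receive exactly $t-1$ votes from the first $B-1$ members. Given its counts $N_0$ and $N_1$, the $B$th member votes for uniformly random subsets of the two label groups. Conditionally on these counts and the earlier members, $H_B(t)-H_{B-1}(t)$ therefore has variance at most $N_0+N_1$ and mean
\[
N_1a_1-N_0a_0=(N_1-N_0)a_1+\frac{N_0}{n_0}\bigl\{(n_0-n_1)a_1+H_{B-1}(t-1)-H_{B-1}(t)\bigr\}.
\]
By Proposition~\ref{prop:group} and independence of the members, its second moment is at most $C\{nq+q^2(n^2\epsilon^2+S)\}$. As $B_1q=O(1)$, the Efron--Stein inequality gives
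\[
\mathrm{Var}\,H_B(t)\leq C\{n+q(n^2\epsilon^2+S)\}.
\]
Together with~\eqref{eq:meanH} and $q\to0$, this yields first $S\leq Cn^2\epsilon^2$, and then $\mathrm{Var}\,H_B(t)\leq n^{2-c}\epsilon^2$.

By Chebyshev's inequality, $H_{B_1}(t)-\E H_{B_1}(t)=o_p(n\epsilon)$ uniformly over $t\leq\log n$. With probability tending to one, no bulk training point receives more than $\log n$ votes, so $H_{B_1}$ vanishes for larger $t$. It follows that, with probability tending to one, $t_*$ is the unique maximiser and $\lceil B_1\hat\alpha\rceil=t_*$. By~\eqref{eq:rates}, the number of votes at a bulk test point converges in distribution to $\mathrm{Poisson}(\theta)$. The excess risk on the bulk is $(1-\omega)\epsilon$ times the probability of assigning such a point to class~1, and the contribution of the atom is negligible. This proves~(b).

\emph{Part (c).} The first two moments of the vote at a given point are determined by the joint law of two groups. The error~\eqref{eq:tv} with $B=2$ is $o(q^2)$, and the diagonal terms contribute $O(q/B_1)=o(q^2)$ to the second moment. Hence~\eqref{eq:rates} implies the following statements in the original experiment, including when $B_1=\infty$. Given the type of the point in question, $\nu_i/q$ converges in probability to $\rho_je^\ell$ for type $(j,1)$ and to $\rho_je^{-\ell}$ for type $(j,0)$. For a test point from component $j$, $\nu(X)/q$ converges in probability to $\rho_j$. The vote at the atom tends to one.

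Since $\rho_2e^{-\ell}<\rho_1e^\ell$, we have $\hat R(uq)\to0$ in probability for any $u$ strictly between these numbers. Now choose $u_1,u_2$ with
\[
\rho_1<u_1<\rho_2e^{-\ell}<\rho_1e^\ell<u_2<\rho_2.
\]
Every threshold below $u_1q$ misclassifies all but $o_p(n)$ of the training points of type $(2,0)$, and every threshold above $u_2q$ does the same for type $(1,1)$. These statements are uniform in the threshold, by monotonicity. Thus $\mathcal M\subseteq[u_1q,u_2q]$ with probability tending to one. Asymptotically, therefore, the atom and the second component are assigned to class~1, and the first component to class~0. This gives the stated risk.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:group}]
All probabilities are conditional on typical types.

\emph{The form of a candidate.} Rotate $\R^d$ so that the atom is projected to $re_1$, where $r^2/\log n$ has a chi-squared distribution with $d$ degrees of freedom. The projected bulk points are $\sigma_jG_i$, where the $G_i$ are independent $N_d(0,I)$ vectors, independent of $r$. Let $\mathcal G$ be the event that $r\leq\log^2n$, that $\max_i\|G_i\|\leq\log n$, and that within each bulk type, the empirical first and second moments of the $G_i$ and the empirical probabilities of all half-spaces are within $n^{-1/2}\log n$ of their expectations. By the Bernstein and Vapnik--Chervonenkis inequalities, $\mathcal G^c$ is negligible. Since $B_2$ is polynomially bounded, $\mathcal G$ holds for all candidates in the group outside a negligible event.

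Let $\pi_1:=\omega+(1-\omega)\eta$, $\pi_0:=1-\pi_1$ and $v:=(1-\omega)\sum_jw_j\sigma_j^2$. Suppose that $r\geq1$, and divide the first coordinate by $r$. On $\mathcal G$, up to errors $O(n^{-1/2}\log n)$, the class proportions are $\pi_0$ and $\pi_1$, the class means are $0$ and $(\omega/\pi_1)e_1$, and the pooled covariance matrix is
\[
\mathrm{diag}\bigl\{\omega(1-\omega)\eta/\pi_1+v/r^2,\,v,\ldots,v\bigr\}.
\]
Its eigenvalues are bounded away from zero and infinity. Substitute these quantities into the LDA rule and return to the original scale. At every $z$ with $\|(z_2,\ldots,z_d)\|\leq2\log n$, the candidate then agrees with $\ind\{z_1\geq s\}$ unless $|z_1-s|\leq\Delta:=n^{-1/2}\log^5n$. Here
\[
s=t_0r+\frac{t_1}{r},\qquad
t_0:=\frac{\omega}{2\pi_1}+(1-\omega)\eta\log\frac{\pi_0}{\pi_1},\qquad
t_1:=\frac{\pi_1v}{\omega}\log\frac{\pi_0}{\pi_1}.
\]

For every $\eta\in(0,1/2]$, we have $0<t_0<1$. Indeed, $t_0\leq1/2+\pi_1\log(1/\pi_1)<1$. Positivity is clear if $\pi_1\leq\pi_0$. Otherwise it follows from $(1-\omega)\eta\leq\pi_0$ and
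\[
\log\frac{\pi_1}{\pi_0}<\frac{\pi_1-\pi_0}{2\pi_0\pi_1}\leq\frac{\omega}{2\pi_0\pi_1}.
\]
We may therefore fix $r_0\geq1$ such that, for $r\geq r_0$ and large $n$, we have $s\geq1$, $c\leq s/r\leq1-c$ and $c\leq ds/dr\leq C$.

Let $\Gamma$ be the number of training errors of the Bayes classifier minus that of the candidate, so that selection maximises $\Gamma$. On $\mathcal G\cap\{r\geq r_0\}$, the atom is classified correctly and $\Gamma=N_1-N_0$.

On $\mathcal G\cap\{r<r_0\}$, we have $\Gamma<0$. To see this, note that if the atom is misclassified, then $\Gamma\leq-\omega n+O(\sqrt n\log n)$. Otherwise the region assigned to class~1 contains a half-space that meets the ball of radius $r_0$ about the origin. It then has probability at least $c$ under each bulk component, so $\Gamma\leq-cn\epsilon+O(\sqrt n\log n)$.

\emph{A moment generating function.} For $r_0\leq r\leq\log^2n$, put
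\[
m_j:=(1-\omega)nw_j\bar\Phi(s/\sigma_j),\qquad m:=m_1+m_2,\qquad\zeta:=m/m_*.
\]
On $\mathcal G$, the count $N_{jy}$ lies between the numbers $N_{jy}^-$ and $N_{jy}^+$ of points of that type whose first coordinate exceeds $s+\Delta$ and $s-\Delta$, respectively. Given $r$, these are binomial and are independent across types. Their means are $m_j\eta_y\{1+o(\epsilon)\}$, because moving $s$ by $\Delta$ changes $\log\bar\Phi(s/\sigma_j)$ by $O(s\Delta)=o(\epsilon)$. Bounding each count from the appropriate side gives, for bounded real $\lambda_{jy}$,
\begin{equation}
\label{eq:mgf}
\log\E\Bigl\{\ind_{\mathcal G}\exp\Bigl(\sum_{j,y}\lambda_{jy}N_{jy}\Bigr)\Bigm|r\Bigr\}
\leq\sum_{j,y}m_j\eta_y(e^{\lambda_{jy}}-1)+o(m\epsilon)\max_{j,y}|\lambda_{jy}|,
\end{equation}
uniformly in $r$. In particular, for $u\in[0,2]$,
\begin{equation}
\label{eq:psi}
\log\E(\ind_{\mathcal G}e^{u\ell\Gamma}\mid r)\leq L\zeta\{\psi(u)+o(1)\},\qquad
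\psi(u):=\frac{\eta e^{u\ell}+(1-\eta)e^{-u\ell}-1}{\epsilon\ell}.
\end{equation}
We have $\psi(0)=\psi(1)=0$, $\psi'(1)=1$ and $c\leq\psi''\leq C$ on $[0,2]$. Thus $\ell$ plays the part of the Lundberg exponent in ruin theory, and we use the usual change of measure from that subject \citep{AA2010}.

If $\zeta$ is bounded away from zero and infinity, then $s^2\sim2\log(1/q)\asymp\log n$. In that case, Mills' ratio and the definition of $\sigma_j$ give $\bar\Phi(s/\sigma_j)/\bar\Phi(s)\to\rho_j$, so
\begin{equation}
\label{eq:mj}
m_j/m\to w_j\rho_j.
\end{equation}

\emph{Some candidate has a large gain.} Fix $\tau\in(0,1)$. Since $|d\log m/ds|=O(s)$, the condition $\zeta\in[1-0.9\tau,1-0.8\tau]$ holds on an interval of values $r\asymp\sqrt{\log n}$ of length at least $c/\sqrt{\log n}$. It therefore has probability at least $c/\log n=e^{-o(L)}$.

For such $r$, consider $\Gamma^-:=\sum_j(N_{j1}^--N_{j0}^+)$, which is at most $\Gamma$ on $\mathcal G$. It is a signed sum of independent Bernoulli variables with means $O(q)$. As $\psi(1)=0$,
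\[
\log\E(e^{\ell\Gamma^-}\mid r)=o(m\epsilon\ell)+O(qm\ell^2)=o(L).
\]
Under the law tilted by $e^{\ell\Gamma^-}$, the variable $\ell\Gamma^-$ has mean $\ell m\{\epsilon+o(\epsilon)\}=L\zeta+o(L)$ and variance $O(\ell^2m)=O(L)$. With tilted probability tending to one, it lies in $[(1-\tau)L,(1-0.7\tau)L]$. Undoing the tilt and integrating over $r$, we find that each candidate has $r\geq r_0$ and $\ell\Gamma^-\geq(1-\tau)L$ with probability at least $e^{-(1-\tau/2)L}$.

The probability that no candidate does so is at most $\exp(-B_2^{\tau/2})$, which is negligible. Hence, outside a negligible event, the selected candidate satisfies
\begin{equation}
\label{eq:gain}
\mathcal G,\qquad r\geq r_0,\qquad\ell\Gamma\geq(1-\tau)L.
\end{equation}

\emph{Tail bounds.} Taking $u=1/2$ in~\eqref{eq:psi} gives $\Prob(\mathcal G,\Gamma\geq0\mid r)\leq e^{-cL\zeta}$. If $\zeta\leq K$, then~\eqref{eq:psi} with $u=1$ and~\eqref{eq:mgf} with all $\lambda_{jy}=1$ give
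\[
\Prob(\mathcal G,\ell\Gamma>4KL\mid r)\leq e^{-3KL},\qquad
\Prob(\mathcal G,N_0+N_1>4Km_*\mid r)\leq e^{-2Km_*}.
\]
Take a union bound over the $e^L$ candidates. For all $K$ above a fixed constant, the probability that any candidate satisfies~\eqref{eq:gain} and has
\begin{equation}
\label{eq:tails}
\max\bigl\{\zeta,\ \ell\Gamma/(4L),\ (N_0+N_1)/(4m_*)\bigr\}>K
\end{equation}
is at most $e^{-cKL}$. Fix one such $K\geq2$.

\emph{Identification of the limit.} Fix $\kappa\in(0,1/2)$, and suppose that $\zeta\leq K$. By~\eqref{eq:psi} and $\psi(1+u)\leq u+Cu^2$ for $|u|\leq1$, the conditional probability of~\eqref{eq:gain} is at most
\[
\exp\bigl[-L\{1+u(1-\zeta)-CKu^2-2\tau-o(1)\}\bigr].
\]
If $|\zeta-1|>\kappa$, take $u$ small and with the sign of $1-\zeta$. For sufficiently small $\tau$, the bound is then $o(e^{-L})$. Also, by~\eqref{eq:psi} with $u=1$, the conditional probability of $\mathcal G\cap\{\ell\Gamma>(1+\kappa)L\}$ is $o(e^{-L})$.

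Now suppose that $|\zeta-1|\leq\kappa$. In~\eqref{eq:mgf}, take $\lambda_{j1}=\ell$ and $\lambda_{j0}=-\ell$ for both $j$, and then add $u$ to one coefficient $\lambda_{jy}$. The right-hand side becomes $m_j\eta_{1-y}(e^u-1)+o(m)$. With $u=\pm\kappa/4$, Markov's inequality shows that the probability of~\eqref{eq:gain} together with $|N_{jy}-m_j\eta_{1-y}|>\kappa m$ is at most
\[
2\exp\{-(1-\tau)L-c\kappa^2m\}.
\]
Since $m\geq cL$, this is again $o(e^{-L})$ for sufficiently small $\tau$.

A union bound over the candidates now shows that, for the selected one,
\[
\zeta\to1,\qquad\ell\Gamma/L\to1,\qquad(N_{jy}-m_j\eta_{1-y})/m\to0
\]
in probability. Moreover, on~\eqref{eq:gain}, $Q_j$ equals $\bar\Phi(s/\sigma_j)\{1+o(1)\}$ plus a negligible term. As $L/\ell=\epsilon m_*$, equation~\eqref{eq:mj} gives the three stated limits in probability. The bound on the probability of~\eqref{eq:tails} makes the squares uniformly integrable on the event~\eqref{eq:gain}. Its complement is negligible, and all three variables are polynomially bounded. Convergence in mean square follows.
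\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lda}]
Take $p=n^6B_2^2$. For~(a), apply parts~(a) and~(c) of Theorem~\ref{thm:lda} with $\omega$, $\eta$ and $w_1$ fixed and sufficiently small, and with $\rho_2/\rho_1=e^{3\ell/2}$.

For~(b), let $\omega=1/2$ and $\rho_1=\rho_2=1$, fix $\theta\in(0,1/2)$, and choose $\eta$ so that $B_1q=\theta$. Then $\ell\sim2\epsilon\asymp(B_1\log n/n)^{1/2}$, so Assumption~2 holds and $\chi=1$. By parts~(a) and~(b) of the theorem,
\[
B_1\delta_n\sim\epsilon\theta/2,\qquad\E\Exc(C_{\hat\alpha})\sim\epsilon(1-e^{-\theta})/2.
\]
It remains to choose $\theta$ with $(1-e^{-\theta})/\theta>1-\tau$, and to note that $B_1\to\infty$ and $D\asymp\log n$.
\end{proof}

Before proving Theorem~\ref{thm:knn}, we bound the fluctuations of the nearest neighbour vote. A projection is now a unit vector $a$, and $da$ denotes the uniform distribution on the sphere. Let $i$ index a training point or a test point. Write $\mathcal N_a(i)$ for the indices of its $k$ nearest training points after projection, excluding $i$ itself, and $h_a(i)$ for their majority label. Let $m_a(i)$ be the conditional mean of $h_a(i)$ given all feature vectors, and put $\tilde h_a(i):=h_a(i)-m_a(i)$. If $a_1,\ldots,a_{B_1}$ are the selected projections, define
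\[
\xi_i:=\frac{\sqrt n}{B_1}\sum_{b=1}^{B_1}\tilde h_{a_b}(i).
\]

\begin{proposition}
\label{prop:flat}
Let $X\sim N_p(0,I)$ with $p\geq6$, and let $n\leq B_1\leq\infty$. Whatever the conditional distribution of $Y$ given $X$, we have $\E\xi_i^2\leq C$ for training and test points, where $C$ depends only on $p$, $k$ and $B_2$.
\end{proposition}

\begin{proof}
Let $\mathcal I$ index either the $n$ training points or $n$ independent test points. Given the training data, the selected projections are independent, with a common density $w\leq B_2$ with respect to $da$. Define the matrix $K$ by $K_{ii'}:=\int\tilde h_a(i)\tilde h_a(i')\,da$ for $i,i'\in\mathcal I$. Then
\[
\sum_{i\in\mathcal I}\Bigl\{\int\tilde h_a(i)w(a)\,da\Bigr\}^2
\leq\|K\|_{\mathrm{op}}\int w(a)^2\,da
\leq B_2\Bigl\{1+\Bigl(\sum_{i\neq i'}K_{ii'}^2\Bigr)^{1/2}\Bigr\}.
\]
By exchangeability, $\E\xi_i^2$ is at most $n/B_1$ plus the expectation of the left-hand side. It therefore suffices to prove that $\E K_{ii'}^2\leq Cn^{-2}$ for $i\neq i'$.

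We have $\E K_{ii'}^2=\E\{\tilde h_a(i)\tilde h_a(i')\tilde h_{a'}(i)\tilde h_{a'}(i')\}$, where $a$ and $a'$ are independent and uniform. Given the features and projections, this product has mean zero unless each of the four neighbour sets meets another one. Write $i\sim_aj$ if at most $3k$ projected training points lie strictly between $a^TX_i$ and $a^TX_j$. This holds whenever $i$ and $j$ are joined by at most three nearest neighbour links for $a$. If each of the four sets meets another, then one of the following occurs:
\begin{enumerate}
\item[(i)] $i\sim_ai'$ and $i\sim_{a'}i'$;
\item[(ii)] $j\sim_ai$, $j\sim_{a'}i$, $l\sim_ai'$ and $l\sim_{a'}i'$, for distinct training indices $j,l\notin\{i,i'\}$;
\item[(iii)] $j\sim_ai$, $j\sim_{a'}i'$, $l\sim_ai'$ and $l\sim_{a'}i$, for distinct training indices $j,l\notin\{i,i'\}$.
\end{enumerate}
Indeed, a graph on four vertices with no isolated vertex either contains a perfect matching or is a star. The three matchings give (i), (ii) and (iii), with any coincidence among $i,i',j,l$ leading to~(i). For a star centred at $\mathcal N_a(i)$, choose $j\in\mathcal N_a(i)\cap\mathcal N_{a'}(i)$ and $l\in\mathcal N_a(i)\cap\mathcal N_{a'}(i')$. Since $\mathcal N_a(i)$ meets $\mathcal N_a(i')$, we obtain (ii), or (i) if indices coincide. The other stars are symmetric.

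Fix $a$ and $a'$, and put $\varrho:=a^Ta'$. The pair $(\Phi(a^TX),\Phi(a'^TX))$ has uniform marginals and a density $\varphi$ with $\|\varphi\|_2^2=(1-\varrho^2)^{-1}$. Condition on the points named in one of the three cases. A relation between two of them, with transformed coordinates $u$ and $v$, has probability at most
\begin{equation}
\label{eq:gap}
\Prob\{\mathrm{Bin}(n-4,|u-v|)\leq3k\}\leq Ce^{-n|u-v|/2}.
\end{equation}
There are at most four relations. Bounding the smallest of these probabilities by their geometric mean, we see that they all hold with probability at most $C$ times the product of the corresponding factors $e^{-n|u-v|/8}$.

The integral operator $\mathcal K$ with this kernel has norm at most $16/n$ on $L^2[0,1]$. Thus $\bar\varphi:=(\mathcal K\otimes\mathcal K)\varphi$ satisfies $\|\bar\varphi\|_2\leq Cn^{-2}\|\varphi\|_2$. Case~(i) has probability at most $C\langle\varphi,\bar\varphi\rangle$. For given $j$ and $l$, case~(ii) has probability at most $C\langle\varphi,\bar\varphi\rangle^2$, and case~(iii) has probability at most
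\[
C\int_{[0,1]^4}\varphi(u,u')\varphi(v,v')\bar\varphi(u,v')\bar\varphi(v,u')\,du\,du'\,dv\,dv'
\leq C\|\varphi\|_2^2\|\bar\varphi\|_2^2,
\]
by the Cauchy--Schwarz inequality. Summing over $j$ and $l$ gives a total of at most $Cn^{-2}(1-\varrho^2)^{-2}$. The density of $\varrho$ is proportional to $(1-\varrho^2)^{(p-3)/2}$, so this has expectation $O(n^{-2})$ when $p\geq6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knn}]
Let $m_0:=\Prob\{\mathrm{Bin}(k,\pi)>k/2\}<1/2$. Proposition~\ref{prop:flat} gives $\E\{\nu(X)-m_0\}^2\leq C/n$. The assertion about $C_{1/2}$ follows from Markov's inequality.

For the second assertion, we first work under a nearby distribution. Let $P_X:=N_p(0,I)$, let $\mathcal B$ be the ball of radius $r\leq1$ about the origin, and put $g:=\tau\ind_{\mathcal B}/P_X(\mathcal B)$. The constants $\tau\leq1$ and $r$ will be chosen below. Until the final step, probabilities refer to the model in which
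\[
\Prob(Y=1\mid X=x)=\pi+g(x)/\sqrt n.
\]
We take $\epsilon_0\leq1/4$, and $n$ so large that these probabilities lie in $[\pi,1/2]$. Constants do not depend on $r$ or $\pi$ unless this is indicated.

The mean of a majority vote is multilinear in the $k$ label probabilities, with partial derivatives between $c_0:=4^{1-k}$ and~1. Hence $\beta_a(i):=\sqrt n\{m_a(i)-m_0\}$ satisfies
\begin{equation}
\label{eq:beta}
c_0\sum_{j\in\mathcal N_a(i)}g(X_j)\leq\beta_a(i)\leq\sum_{j\in\mathcal N_a(i)}g(X_j).
\end{equation}
Each $j$ belongs to at most $2k$ of the training neighbour sets, so
\begin{equation}
\label{eq:betasum}
\E\sup_a\frac1n\sum_{i=1}^n\beta_a(i)\leq2k\tau.
\end{equation}
Write $z_i:=\sqrt n(\nu_i-m_0)=\xi_i+\beta_i$, where $\beta_i$ is the average of the $\beta_{a_b}(i)$. Define $z(x)=\xi(x)+\beta(x)$ at a test point in the same way.

\emph{Selection correlates the votes with the labels.} Let $T(a):=n^{-1/2}\sum_{i=1}^ny_i\tilde h_a(i)$. Given the features, its summands are bounded, centred and $2k$-dependent in the order of the projected points. Thus $\E T(a)=0$ and $\E T(a)^4\leq C$.

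For a lower bound on the second moment of $T(a)-T(a')$, condition on the features and on independent uniform $a,a'$. Expand $\sqrt n\,T(a)$ in orthogonal products of the centred labels. If $j\in\mathcal N_a(i)$, then the coefficient of the product indexed by $\{i,j\}$ receives at least $2c_0$ from the $i$th summand, and a non-negative amount from the $j$th. At most $2k$ other summands contribute. Each contributes at most $2\epsilon_0$ in absolute value, because the conditional mean of its factor $y_l$ has absolute value at most $2\epsilon_0$. The coefficient is therefore at least $c_0$, provided that $4k\epsilon_0\leq c_0$.

There are at least $n/2$ such pairs. The corresponding coefficient of $\sqrt n\,T(a')$ vanishes unless $i\sim_{a'}j$. By case~(i) in the preceding proof, the expected number of pairs with both $i\sim_aj$ and $i\sim_{a'}j$ is bounded. Each label has conditional variance at least $3/16$, so orthogonality gives $\E\{T(a)-T(a')\}^2\geq c$ for large $n$. By the fourth moment bound and H\"older's inequality,
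\[
\E\max\{T(a),T(a')\}=\tfrac12\E|T(a)-T(a')|\geq c_1>0.
\]
Minimising the leave-one-out error is the same as maximising $T(a)+n^{-1}\sum_iy_i\beta_a(i)$. Since $B_2\geq2$, inequality~\eqref{eq:betasum} now gives
\begin{equation}
\label{eq:corr}
\E\frac1n\sum_{i=1}^ny_iz_i\geq c_1-2k\tau.
\end{equation}

\emph{An upper bound on the tuned threshold.} Let $[z]_M$ be $z$ truncated to $[-M,M]$. Then $|z_i-[z_i]_M|\leq\xi_i^2/M+\beta_i$. By~\eqref{eq:betasum}, \eqref{eq:corr} and Proposition~\ref{prop:flat}, we can fix $\tau$ small and $M$ large so that $\E n^{-1}\sum_iy_i[z_i]_M\geq c_1/2$.

Put $H(t):=n^{-1}\sum_iy_i\ind\{z_i\geq t\}$, so that $\hat R(m_0+t/\sqrt n)=n^{-1}\sum_iY_i-H(t)$. Provided that $8M\epsilon_0\leq c_1$, which is our last requirement on $\epsilon_0$,
\[
\E\int_{-M}^MH(t)\,dt=\E\frac1n\sum_{i=1}^ny_i([z_i]_M+M)\geq\frac{c_1}{2}-2M\epsilon_0\geq\frac{c_1}4.
\]
The maximum $H_*$ of $H$ over the permitted thresholds therefore satisfies $\E H_*\geq c_1/(8M)=:2c_2$.

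Let $E_1$ be the event that every element of $\mathcal M$ is at most $m_0+M'/\sqrt n$. Outside $E_1$, we have $H_*\leq n^{-1}\sum_i\ind\{z_i\geq M'\}$. Since $\E|z_i|\leq C$, we can fix $M'>0$ so that this last quantity has expectation at most $c_2$. As $H_*\leq1$, it follows that $\Prob(E_1)\geq c_2$. Neither $M'$ nor $c_2$ depends on $r$.

\emph{Test points cross this threshold.} Let $f$ be the density of $\Phi(a^TX)$ given $X\in\mathcal B$. It does not depend on $a$, is continuous, is bounded by $C/r$, and is supported on an interval of length at most $r$. Let $\langle\cdot\rangle_{\mathcal B}$ denote the average over a test point drawn from $P_X$ conditioned on $\mathcal B$. The centred votes at two test points are conditionally independent unless their neighbour sets meet. Hence, by~\eqref{eq:gap},
\[
\E\langle\sqrt n\,\tilde h_a\rangle_{\mathcal B}^2\leq Cn\iint f(u)f(v)e^{-n|u-v|/2}\,du\,dv\leq C/r.
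\]
The selected projections have conditional density at most $B_2$, so $\E|\langle\xi\rangle_{\mathcal B}|\leq Cr^{-1/2}$.

Next, let $F_a$ be the average over $x\in\mathcal B$ of $g(X_j)$, where $j$ indexes the single nearest projected neighbour of $x$. Given the projected training points, the variables $g(X_j)$ are independent, with means $\tau f(\Phi(a^TX_j))$. For fixed $r$, the conditional mean of $F_a$ converges to $\tau\int f^2$, by continuity of $f$. Its expected conditional variance tends to zero, since $g$ is bounded and two test points share a nearest neighbour with probability tending to zero. Thus $F_a\to\tau\int f^2\geq\tau/r$ in mean. By~\eqref{eq:beta} and the same density bound,
\[
\langle\beta\rangle_{\mathcal B}\geq c_0\tau/r-o_p(1).
\]

We may now fix $r$ so small that $\langle z\rangle_{\mathcal B}\geq M'+1$ with probability at least $1-c_2/4$, for all large $n$. By Proposition~\ref{prop:flat} and~\eqref{eq:beta}, there is a constant $C_r$ such that $\int z^2\,dP_X\leq C_r$ with probability at least $1-c_2/4$. When both events occur,
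\[
P_X(\mathcal B)\leq\int(z-M')_+\,dP_X\leq\{C_rP_X(z>M')\}^{1/2}.
\]
Consequently, the event $E_2:=E_1\cap\{P_X(z>M')\geq P_X(\mathcal B)^2/C_r\}$ has probability at least $c_2/2$.

\emph{Return to the original distribution.} Under the original model, the likelihood ratio of the perturbed training sample has second moment
\[
\Bigl\{1+\frac{\int g^2\,dP_X}{n\pi(1-\pi)}\Bigr\}^n\leq C_r',
\]
for a constant $C_r'$ that does not depend on $n$. By the Cauchy--Schwarz inequality, $E_2$ has probability at least $c_2^2/(4C_r')$ under the original model. On this event, $C_{\hat\alpha}$ assigns every $x$ with $z(x)>M'$ to class~1, so
\[
\Exc(C_{\hat\alpha})\geq(1-2\pi)P_X(\mathcal B)^2/C_r.
\]
Both lower bounds are positive and independent of $n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
For an interval $I$, the loss of $C_\alpha$ at $(x,y)$, averaged over $\alpha\in I$, is $y+(1-2y)\phi_I(\nu(x))$, where $\phi_I(t):=J\int_I\ind\{t\geq\alpha\}\,d\alpha$ is $J$-Lipschitz. Condition on all of the projections. With $\mathcal H_b$ as in the proof of Theorem~\ref{thm:upper}, the function $\nu$ lies in $B_1^{-1}\sum_b\mathcal H_b$. The Rademacher complexity of this class is the average of those of the $\mathcal H_b$, and so is at most $(2D/n)^{1/2}$.

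By symmetrisation and contraction, each one-sided uniform deviation of the averaged loss has expectation at most $2J(2D/n)^{1/2}$. By the bounded differences inequality, taking a maximum over the $J$ intervals adds at most $\{\log J/(2n)\}^{1/2}$. The sum of the two one-sided bounds is at most $7J(D/n)^{1/2}$, which proves the first inequality. The second follows from~\eqref{eq:average}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen and Albrecher(2010)]{AA2010}
Asmussen, S. and Albrecher, H. (2010). \emph{Ruin Probabilities}, 2nd edn. World Scientific, Singapore.

\bibitem[Belkin et~al.(2019)]{Belkin2019}
Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proc. Natl. Acad. Sci. USA}, \textbf{116}, 15849--15854.

\bibitem[Blum and Hardt(2015)]{BH2015}
Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. \emph{Proc. 32nd International Conference on Machine Learning}, 1006--1014.

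\bibitem[Boucheron et~al.(2013)]{BLM2013}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press, Oxford.

\bibitem[Breiman(2001)]{Breiman2001}
Breiman, L. (2001). Random forests. \emph{Machine Learning}, \textbf{45}, 5--32.

\bibitem[Cannings(2021)]{Cannings2021}
Cannings, T.~I. (2021). Random projections: data perturbation for classification problems. \emph{WIREs Comput. Statist.}, \textbf{13}, e1499.

\bibitem[Cannings and Samworth(2017)]{CS2017}
Cannings, T.~I. and Samworth, R.~J. (2017). Random-projection ensemble classification (with discussion). \emph{J. Roy. Statist. Soc., Ser. B}, \textbf{79}, 959--1035. arXiv:1504.04595.

\bibitem[Caruana et~al.(2004)]{Caruana2004}
Caruana, R., Niculescu-Mizil, A., Crew, G. and Ksikes, A. (2004). Ensemble selection from libraries of models. \emph{Proc. 21st International Conference on Machine Learning}.

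\bibitem[Dwork et~al.(2015)]{Dwork2015}
Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). The reusable holdout: preserving validity in adaptive data analysis. \emph{Science}, \textbf{349}, 636--638.

\bibitem[Freedman(1983)]{Freedman1983}
Freedman, D.~A. (1983). A note on screening regression equations. \emph{Amer. Statist.}, \textbf{37}, 152--155.

\bibitem[Koltchinskii and Panchenko(2002)]{KP2002}
Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.}, \textbf{30}, 1--50.

\bibitem[Lopes(2020)]{Lopes2020}
Lopes, M.~E. (2020). Estimating a sharp convergence bound for randomized ensembles. \emph{J. Statist. Plann. Inference}, \textbf{204}, 35--44.

\bibitem[Niyazi et~al.(2020)]{Niyazi2020}
Niyazi, L.~B., Kammoun, A., Dahrouj, H., Alouini, M.-S. and Al-Naffouri, T.~Y. (2020). Asymptotic analysis of an ensemble of randomly projected linear discriminants. arXiv:2004.08217.

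\bibitem[Reeve and Kab\'an(2021)]{RK2021}
Reeve, H.~W.~J. and Kab\'an, A. (2021). Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.

\bibitem[Schapire et~al.(1998)]{Schapire1998}
Schapire, R.~E., Freund, Y., Bartlett, P. and Lee, W.~S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, \textbf{26}, 1651--1686.

\bibitem[Tian and Feng(2021)]{TF2021}
Tian, Y. and Feng, Y. (2021). RaSE: random subspace ensemble classification. \emph{J. Mach. Learn. Res.}, \textbf{22}(45), 1--93.

\end{thebibliography}
\end{document}
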